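# The Cost of Irrelevant Contexts in Stream-based Active Learning with Prior Information

Claude

*Autonomous unpublished manuscript*

## Abstract

In Song's contextual bandit model, a learner that wants to see a reward submits a confidence interval for its mean. The query cost grows with the interval's width and significance level. Over all Lipschitz reward functions, this cost leaves the regret exponent unchanged. We determine how far the regret can be improved when only $m$ of the $d$ context coordinates affect the reward, while the intervals must remain valid for every Lipschitz function. We prove a lower bound and match it, up to logarithmic factors, with one algorithm for all $m$. The optimal exponent depends on the irrelevant coordinates and on both exponents of the cost. It equals the free-query exponent if and only if an explicit condition holds, and a single irrelevant coordinate can cause a polynomial loss.

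## 1 Introduction

Song [1] introduced a contextual bandit model in which a query is accompanied by prior information $(a_t,b_t,\delta_t)$. This is a claim that the expected reward lies in $[a_t,b_t]$ with probability at least $1-\delta_t$. The query costs

$$c_t=c\big[(b_t-a_t)^{\beta_1}+\eta\,\delta_t^{\beta_2}\big],\qquad c,\eta>0,\quad \beta_1,\beta_2\ge 1.$$

For Lipschitz rewards with context dimension $d$ and arm dimension $d_A$, the regret obtained in [1, 2] is $\tilde O(T^{1-1/(d+d_A+2)})$. This is also the optimal rate with free queries [3, 4].

Contexts often contain features that do not affect the reward. If only $m$ coordinates matter and queries are free, $d$ can be replaced by $m$ in the exponent. Li, Chen and Hong [5] achieve this without knowing the coordinates, under a lower bound on the relevant partial derivatives. We ask whether the conclusion of [1] extends to this faster rate. The obstacle is that a learner can ignore a coordinate when choosing arms, but needs evidence before ignoring it in a confidence interval.

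To state the answer, put $D=m+d_A$ and $\kappa=\max\{1,\frac{d+4}{\beta_1}+\frac{2}{\beta_2}\}$. Define

$$\rho_m^{\rm free}=\frac1{D+2},\qquad \rho_m^{\rm dir}=\frac{1+\beta_1/(d+2)}{D+3},\qquad \rho_m^{\rm test}=\frac{\kappa+1}{(D+3)\kappa-(D+2)},$$

$$\rho_m=\min\big\{\rho_m^{\rm free},\max\{\rho_m^{\rm dir},\rho_m^{\rm test}\}\big\},\qquad \rho'_m=\min\{\rho_m^{\rm free},\rho_m^{\rm dir}\}.\tag{1}$$

The optimal regret is $\tilde\Theta(T^{1-\rho_m})$ if each claim must hold at its stated level given the past. It is $\tilde\Theta(T^{1-\rho'_m})$ if all intervals must be correct simultaneously. In the first case, the free-query exponent is attained exactly when

$$\beta_1\ge\frac{d+2}{D+2}\qquad\text{or}\qquad \frac{d+4}{\beta_1}+\frac2{\beta_2}\le 2(D+2).\tag{2}$$

For two arms and $\beta_1=\beta_2=1$, some regret exponents are as follows.

| $(m,d)$ | free queries | $1-\rho_m$ | $1-\rho'_m$ | bound of [1] |
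|---|---|---|---|---|
| $(1,2)$ | $2/3$ | $11/16$ | $11/16$ | $3/4$ |
| $(1,10)$ | $2/3$ | $44/61$ | $35/48$ | $11/12$ |
| $(6,10)$ | $7/8$ | $7/8$ | $95/108$ | $11/12$ |

The formula reflects two constraints. Regret $T\varepsilon$ requires about $n=\varepsilon^{-(D+2)}$ queries. A learner that queries $n$ of $T$ arrivals can justify width $w$ at level $\delta$ only if $Tw^{d+2}\gtrsim1$ or $nTw^{d+4}\delta^2\gtrsim1$. The first inequality lets it estimate the reward in a cube of side $w$. The second lets it check that few such cubes are anomalous without estimating any one of them.

Earlier work considers observations with fixed prices [6], and trade-offs between regret and the length of intervals that are an output of the experiment [7]. The closest ideas come from nonparametric statistics. Honest pointwise intervals cannot adapt to a smaller smoothness class [8], whereas confidence balls and bands with average coverage adapt over a limited range [9, 10]. Lee and Barber [11] show that, at a fixed level, $n$ passive samples on $M$ support points permit width $M^{1/4}n^{-1/2}$ at best. Our problem requires the sharp dependence on a vanishing $\delta$, for samples selected adaptively from a stream.

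We use a quadratic statistic of the kind found in [9, 11], and a random-sign mixture in the tradition of [12]. The screening step borrows from junta testing [13] and multiscale $L_p$ testing [14]. Epochs and arm elimination follow [1, 15].

The contributions are these:

- We bound the cost of queries from below for every valid algorithm. The resulting regret bound is polynomially larger than the free-query bound whenever (2) fails.
- We give an anytime algorithm that attains (1) without knowing $m$ or the relevant coordinates. For $m=d$ it recovers the rate of [1].
- We show that (2) remains the exact condition for the free-query exponent even if validity is required only in expectation.

## 2 Problem Setup

### 2.1 Stream-based Active Learning Model

Contexts $x_t$ are independent and uniform on $\mathcal X=[0,1]^d$. The arm space is $\mathcal K=[0,1]^{d_A}$, or $\{0,1\}$ when $d_A=0$. Distances are in the maximum norm.

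An instance assigns to each $(x,k)$ a reward distribution on $[0,1]$, whose mean $\mu(x,k)$ is 1-Lipschitz in each argument. For $1\le m\le d$, let $\mathcal F_m$ be the set of instances whose mean depends on at most $m$ context coordinates. Thus $\mathcal F_d$ contains all instances.

In slot $t$ the algorithm sees $x_t$ and chooses an arm $k_t$ and $q_t\in\{0,1\}$. If $q_t=1$, it submits $0\le a_t\le b_t\le1$ and $\delta_t\in[0,1]$, pays $c_t$, and then sees the reward $r_t$. Otherwise it sees no reward. The history $\mathcal H_t$ includes the algorithm's random choices so far.

### 2.2 Performance Evaluation

The regret is

$$R(T)=E\sum_{t\le T}\Big[\max_k\mu(x_t,k)-\mu(x_t,k_t)+q_tc_t\Big].$$

Write $f_t=q_tI\{\mu(x_t,k_t)\notin[a_t,b_t]\}$ for the indicator of a false claim, and let

$$N_t=\sum_{s\le t}q_s,\qquad F_t=\sum_{s\le t}f_s,\qquad A_t=\sum_{s\le t}q_s\delta_s .$$

The probability in a claim is not formally specified in [1], so we treat three readings. Each must hold on **every** instance in $\mathcal F_d$.

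- **Conditional validity.** With probability at least $3/4$, for all $t$,
$$E[f_t\mid\mathcal H_{t-1}]\le E[q_t\delta_t\mid\mathcal H_{t-1}].\tag{3}$$
This is a sequential form of training-conditional coverage [16].
- **Simultaneous validity.** With probability at least $3/4$, no claim is false.
- **Validity in mean.** For all $T$, $EF_T\le EA_T+1$.

The constant $3/4$ suffices for the lower bound. The algorithm achieves any fixed probability below one. Constants may depend on $d,d_A,c,\eta,\beta_1,\beta_2$ and on that probability. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of logarithms.

## 3 Active Learning

### 3.1 Active Learning Algorithm

The algorithm has six components.

- **Epochs and scales.** Epoch $i$ has $\tau=2^i$ slots. Epochs shorter than a large constant $\tau_0$ make no queries. Let $L$ be the least odd integer above $C_0\ln\tau$, for a large constant $C_0$. A *scale* is a number $2^{-j}$ with $j\ge0$. Let $\mathcal K_h$ consist of the centres of the dyadic arm cubes of side $h$, or of both arms if $d_A=0$. Thus $|\mathcal K_h|\le2h^{-d_A}$.

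  For $1\le s\le d$, let $\varepsilon_s$ be the scale in $[L^3\tau^{-\rho_s},2L^3\tau^{-\rho_s})$. By (1), $\varepsilon_s$ is nondecreasing in $s$, and
$$\varepsilon_s^{-(s+d_A+2)}\le\tau/L^9,\qquad \varepsilon_s\ge\tau^{-1/(d_A+3)}.\tag{4}$$

- **Screening.** The odd slots process, one after another, all triples $(S,j,h)$ with $j\in S\subseteq[d]$ and scale $h\ge\varepsilon_{|S|}$. For each triple, draw $Lh/\varepsilon_{|S|}$ independent pairs $(y,y')$, where $y$ is uniform on $\mathcal X$ and $y'$ is $y$ with coordinate $j$ resampled. The *cylinder* of $y$ consists of the contexts whose $S$-coordinates lie in the same dyadic $h$-cube as those of $y$.

  Use the next $4Lh^{-(|S|+d_A+2)}$ odd slots to collect $L/h^2$ rewards for each arm of $\mathcal K_h$ in each selected cylinder, taking the arms in a fixed order. These queries carry the trivial claim $(0,1,0)$. *Flag* $j$ if, for some pair and arm, the two averages differ by more than $2h$.

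- **Candidates and rounds.** The even slots try a candidate set $S$ of relevant coordinates. Put
$$s=|S|,\qquad \varepsilon=\varepsilon_s,\qquad K=|\mathcal K_\varepsilon|,\qquad n=\varepsilon^{-(s+d_A+2)}.$$
Write $x=(u,v)$ with $u=x_S$. If $s=d$, let $v$ instead be a fresh uniform number in $[0,1]$ generated by the algorithm.

  A *cluster* $U$ is a dyadic $\varepsilon$-cube of values of $u$. It has a set of active arms, initially $\mathcal K_\varepsilon$. Partition the range of $v$ into equal dyadic cubes, called *windows*, of volume $p$, where
$$L^3\varepsilon^{-s-2}/\tau\le p<2^dL^3\varepsilon^{-s-2}/\tau.$$
By (4), $Kp\le2^{d+1}L^3n/\tau\le1$.

  A *round* at scale $h$ lasts $16h^{-2}\varepsilon^{-s}/p$ even slots. Just before it starts, assign distinct windows $V_k$ to the arms uniformly at random. During the round, play $k$ and query whenever $v_t\in V_k$ and $k$ is active in the cluster of $u_t$. The queried points $Z=(u,v,k)$ are then independent draws from a known law $\nu$. Under $\nu$, given $(u,k)$, the variable $v$ is uniform on $V_k$.

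- **Slabs and cells.** The following statistics restart in each round. For a scale $w\ge\varepsilon$, a *slab* is a set $U'\times V_k\times\{k\}$, where $U'$ is a dyadic $w$-cube. If $s<d$ and the windows have side greater than $w$, split each slab into *cells* by cutting $V_k$ into $w$-cubes. There are then $M_w=Kpw^{-d}$ cells. Otherwise the cells are the $Kw^{-s}$ slabs.

  A slab or cell is *ready* once it has $L/w^2$ rewards. Its interval is the average of those rewards, plus or minus $2w$.

- **The test.** The candidate runs in *direct mode* if $\rho_s\le\rho_s^{\rm dir}$, which always holds for $s=d$. Otherwise it runs in *testing mode*, and $\rho_s\le\rho_s^{\rm test}$.

  In testing mode put $\delta(w)=w^{\beta_1/\beta_2}$. Scales whose cells are slabs, including $w=1$, *pass* from the start. For any other scale $w\ge\varepsilon$, set $N(w)=\lceil100\sqrt{M_w}/(\delta(w)w^2)\rceil$ and
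$$H(z,z')=\sum_{\text{cells }G}\frac{I\{z,z'\in G\}}{\nu(G)}-\sum_{\text{slabs }G}\frac{I\{z,z'\in G\}}{\nu(G)},$$
omitting null sets. When the round has $LN(w)$ answers, split them into $L$ groups of $N=N(w)$. In each group compute
$$W=\frac1{N(N-1)}\sum_{i\ne j}r_ir_jH(Z_i,Z_j).$$
The scale passes if the median is at most $\delta(w)w^2/2$. Otherwise the candidate is *rejected*.

- **Prior information.** In direct mode, submit the interval of the finest ready cell containing the query, with $\delta_t=1/\tau$. In testing mode, let $w$ be the smallest scale passed so far. Submit the interval of the finest ready slab containing the query, widened by $3w$ on each side, with $\delta_t=\min\{1,\delta(w)+1/\tau\}$. Use $[0,1]$ if no such cell or slab is ready, and clip endpoints to $[0,1]$.

**Algorithm 1** (one epoch)

1. Run screening in the odd slots.
2. In the even slots, try the nonempty sets $S$ that contain all coordinates flagged in the previous epoch, in order of increasing size.
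3. For the current $S$ and each $h=1/2,1/4,\dots,\varepsilon$, run a *phase* of $L$ rounds at scale $h$:
   - For each active pair $(U,k)$, let $\hat\mu(U,k)$ be the median of its $L$ round averages. An empty average is $0$.
   - In each cluster, deactivate the arms whose $\hat\mu$ is more than $2h$ below the largest.
4. If $S$ is rejected, move immediately to the next candidate. If it completes all phases, make no further queries in the even slots.
5. In every slot without a query, play an active arm of the current context's cluster.

Screening uses $O(\tau/L^7)$ slots by (4). A phase at scale $h$ spans at most

$$32\,\tau\varepsilon^2/(h^2L^2)\tag{5}$$

slots. Hence everything fits in the epoch when $\tau_0$ is large. The last candidate, $[d]$, is never rejected.

### 3.2 Regret Analysis

Fix an instance whose mean depends only on the coordinates in a set $S^*$ of size $m$. We need the following quantities.

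- **Approximation error.** For a candidate $S$, let $\bar\mu(u,k)=E_v\,\mu(u,v,k)$ and $e(x)=\max_k|\mu(x,k)-\bar\mu(u,k)|$. Let $\bar\mu(U,k)$ and $e_U$ be their averages over the contexts of cluster $U$.
- **Influence.** For a screening pair that resamples coordinate $j$, let $\Delta_j=\max_k|\mu(y,k)-\mu(y',k)|$.
- **Residual.** For a round and a scale $w$, let $g=E_\nu[\mu\mid\text{cell}]-E_\nu[\mu\mid\text{slab}]$. Norms are in $L_2(\nu)$. If $S\supseteq S^*$, then $g=0$, because $u$ and $v$ are independent given $k$.

**Lemma 1**: With probability at least $1-\tau^{-3}$, the epoch is *normal*, meaning that all of the following hold.

(a) Every screening cylinder receives its data, and every screening average is within $h$ of its mean.

(b) For every triple $(S^*,j,h)$ with $\Pr\{\Delta_j>7h\}\ge\varepsilon_m/h$, some drawn pair has $\Delta_j>7h$.

(c) The average of every ready slab or cell of scale $w$ is within $w$ of its mean under $\nu$.

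(d) No test rejects when $g=0$, and no scale passes when $\|g\|^2\ge\delta(w)w^2$.

(e) Every median computed in step 3 satisfies $|\hat\mu(U,k)-\bar\mu(U,k)|\le h+8e_U$.

*Proof.* For the analysis, extend interrupted rounds and phases with unused samples. There are polynomially many statements in $\tau$. It therefore suffices to bound each failure probability by $O(e^{-L/8})$ and take $C_0$ large.

A screening cylinder expects at least twice as many arrivals as it needs. The Chernoff and Hoeffding bounds give (a) and (c). The failure probability in (b) is at most $e^{-L}$.

For (d), $H$ is the kernel of an orthogonal projection that has rank at most $M_w$ and maps $\mu$ to $g$. Thus $EW=\|g\|^2$ and $EH^2\le M_w$. Put $\theta=\delta(w)w^2$. The variance formula for U-statistics gives

$$\operatorname{Var}W\le\frac{4\|g\|^2}{N}+\frac{4M_w}{N^2}\le0.04\,\theta\|g\|^2+0.0004\,\theta^2 .$$

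In either case of (d), Chebyshev's inequality puts $W$ on the wrong side of $\theta/2$ with probability at most $1/4$. The median errs with probability at most $e^{-L/8}$.

For (e), the window $V_k$ is uniform among all windows. By Markov's inequality, the mean of $\mu(\cdot,k)$ on $U\times V_k$ is within $8e_U$ of $\bar\mu(U,k)$ with probability at least $7/8$. The number of rewards for $(U,k)$ is binomial with mean $16h^{-2}$. By Chebyshev's inequality, it falls below $8h^{-2}$ with probability at most $1/16$. Otherwise the sampling error exceeds $h$ with probability at most $1/32$. So each round succeeds with probability at least $3/4$. Given the start of the phase, the rounds are independent, and the median bound applies again. □

**Lemma 2**: In a normal epoch, (3) holds in every slot, and no claim made in direct mode is false.

*Proof.* Screening claims are always true. The mean varies by at most $w$ on a cell of scale $w$, so Lemma 1(c) settles direct mode.

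In testing mode, let $\tilde\mu(u,k)$ be the average of $\mu(u,\cdot,k)$ over $V_k$. It is 1-Lipschitz in $u$ and has the same slab means as $\mu$. Hence every ready slab's interval contains $\tilde\mu$ throughout that slab.

At any scale $w$ we have $|\mu-\tilde\mu|\le2w+|g|$. If $w$ has passed, Lemma 1(d) gives

$$\nu\{|\mu-\tilde\mu|>3w\}\le\|g\|^2/w^2\le\delta(w).$$

Given $\mathcal H_{t-1}$ and $q_t=1$, the query has law $\nu$ and $\delta_t$ is fixed. This proves (3). □

**Lemma 3**: The expected query cost of any round is $\tilde O(\tau\varepsilon)$.

*Proof.* Call a query *$w$-cheap* if its cell of scale $w$ is ready (direct mode), or if its slab of scale $w$ is ready and $w$ has passed (testing mode). Such a query costs $O(w^{\beta_1}+1/\tau)$.

Each slab or cell becomes ready after $L/w^2$ queries. After $LN(w)$ queries, the test has either passed or ended the round. Since $Kp=\tilde O(n/\tau)$, the number of queries that are not $w$-cheap is $\tilde O(X(w))$, where

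$$X(w)=\varepsilon^{-d_A}w^{-s-2}+\begin{cases}(n/\tau)\,w^{-d-2}&\text{in direct mode,}\\ \sqrt{n/\tau}\;w^{-\beta_1\kappa/2}&\text{in testing mode.}\end{cases}$$

Put $\psi=\tau\varepsilon/n$. We have $\psi\ge\varepsilon$ by (4), and $\psi\le1$ for large $\tau$ because $\rho_s>1/(s+d_A+3)$. At $w=\psi^{1/\beta_1}$, each term of $X(w)$ is at most $n$:

- For the first term, this follows from $w\ge\varepsilon$.
- In direct mode, $\rho_s\le\rho_s^{\rm dir}$ gives $\psi\ge\tau^{-\beta_1/(d+2)}$.
- In testing mode, $\rho_s\le\rho_s^{\rm test}$ gives $n\tau\psi^\kappa\ge1$.

At $w=1$, each term is at most $\tau\varepsilon$. Each term of $w^{\beta_1}X(w)$ is monotone in $w$. Therefore $w^{\beta_1}X(w)\le2\tau\varepsilon$ throughout $[\psi^{1/\beta_1},1]$.

Let $w^*$ be the smallest scale in this range. The round makes at most $32n$ queries in expectation, so the $w^*$-cheap ones cost $O(n\psi)=O(\tau\varepsilon)$. Charge every other query to the largest scale $w$ at which it is not cheap. Either $w=1$ or the query is $2w$-cheap, so it costs $O(w^{\beta_1})$. Summing over the scales proves the lemma. □

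**Theorem 1**: Algorithm 1 is conditionally valid and valid in mean. For every $m$ and $T$, its regret on $\mathcal F_m$ is $\tilde O(T^{1-\rho_m})$. With $\rho'_s$ in place of $\rho_s$, it is simultaneously valid and has regret $\tilde O(T^{1-\rho'_m})$.

*Proof.* Conditional validity follows from Lemmas 1 and 2, since $\sum_{\tau\ge\tau_0}\tau^{-3}$ can be made arbitrarily small. Abnormal epochs add at most $\sum_{\tau\ge\tau_0}\tau^{-2}\le1$ to $EF_T-EA_T$, which gives validity in mean. With $\rho'_s$, only direct mode occurs, which gives simultaneous validity. The regret proof is the same for both versions.

*Screening.* A triple uses at most $4L^2\varepsilon_{|S|}^{-(d_A+2)}$ queries. Using (4) twice,

$$\varepsilon_{|S|}^{-(d_A+2)}\le\tau^{(d_A+2)/(d_A+3)}\le\tau\varepsilon_m .$$

So screening queries contribute $\tilde O(\tau\varepsilon_m)$ in cost and lost reward.

*The candidates.* Suppose the previous epoch was normal. Its parameters are within constant factors of the current ones. No $j\notin S^*$ was flagged, because the two cylinders being compared have equal means.

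Now take $j\in S^*$, and suppose a pair drawn for $(S^*,j,h)$ has $\Delta_j>7h$. Rounding the arm reduces the difference by at most $h$, passing to cylinder means by at most $2h$, and sampling by at most $2h$. Thus $j$ is flagged. By Lemma 1(b), every unflagged $j$ therefore satisfies

$$E\Delta_j\le7\varepsilon_m+\sum_{h\ge\varepsilon_m}14h\Pr\{\Delta_j>7h\}=O(L\varepsilon_m).$$

Resampling the coordinates outside a candidate $S$ one at a time gives

$$E\,e(x)\le\sum_{j\notin S}E\Delta_j=O(L\varepsilon_m).\tag{6}$$

Moreover, $S^*$ is a candidate and is not rejected in a normal epoch. Every candidate tried therefore has $s\le m$ and $\varepsilon\le\varepsilon_m$. There are $O(L^2)$ rounds, so Lemma 3 bounds their cost by $\tilde O(\tau\varepsilon_m)$.

*The arms.* Consider a phase at scale $h$ and a cluster $U$. By Lemma 1(e), the best active value of $\bar\mu(U,\cdot)$ drops by at most $16e_U$. Every surviving arm is within $4h+16e_U$ of the previous best.

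There are at most $L$ phases. During the phase at scale $h$, any active arm thus loses at most

$$8h+16Le_U+2e(x)+3\varepsilon$$

at a context $x$ of cluster $U$. After the last phase, the same bound holds with $h=\varepsilon$. Average over the fresh context and sum over the slots. By (5) and (6), the total is $\tilde O(\tau\varepsilon_m)$.

Abnormal events and the initial epochs add $O(1)$ overall. Summing over the epochs completes the proof. □

### 3.3 A Lower Bound

We first find an instance of $\mathcal F_m$ that forces many queries. We then add rare bumps, involving all $d$ coordinates, that those queries cannot detect. Validity on the perturbed instances forces a high cost on the original one.

Put $\zeta=1/(400d)$. For a cube $Q$ of side $h$ and dimension at most $d$, define

$$\phi_Q(y)=\min\{\zeta h,\tfrac12\operatorname{dist}(y,Q^c)\}.$$

The *core* of $Q$ is the set where $\phi_Q=\zeta h$. It occupies at least a fraction $(1-4\zeta)^d\ge0.99$ of $Q$. A sum of such bumps over a grid, with coefficients in $[-1,1]$, is $\frac12$-Lipschitz.

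A *base instance* is an instance with Bernoulli rewards whose mean lies in $[\frac12,\frac58]$, is $\frac12$-Lipschitz in the context, and depends only on the first $m$ coordinates. The next lemma is a query-counting form of the usual construction [3, 4].

**Lemma 4**: For every algorithm, $T$ and scale $\varepsilon\le1/2$, there is a base instance on which

$$R(T)\ge0.07\,\zeta T\varepsilon\qquad\text{or}\qquad\Pr\{N_T\ge0.01\,\varepsilon^{-(D+2)}\}\ge0.4 .$$

*Proof.* If $d_A\ge1$, divide $\mathcal K$ into $J=\varepsilon^{-d_A}$ cubes $B_j$ with centres $k^j$, and set $\chi_j(k)=(1-2\|k-k^j\|/\varepsilon)_+$. If $d_A=0$, take $J=2$ singletons $B_j$ and their indicators $\chi_j$. Divide $[0,1]^m$ into $\varepsilon$-cubes $U$, and draw independent uniform labels $\omega_U\in[J]$. With $u$ denoting the first $m$ coordinates, put

$$\mu_\omega(x,k)=\tfrac12+\sum_U\phi_U(u)\chi_{\omega_U}(k).$$

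Call $U$ *saturated* once it has received $J\varepsilon^{-2}$ queries. Fix $U$ and the other labels, and modify the algorithm to stop querying in $U$ at saturation. Let $P^j$ be the resulting law when $\omega_U=j$, and $P^0$ the law with the bump in $U$ removed.

A query in $U\times B_j$ contributes at most $4\zeta^2\varepsilon^2$ to $\mathrm{KL}(P^0\|P^j)$, and other queries contribute nothing. Thus $\sum_j\mathrm{KL}(P^0\|P^j)\le4\zeta^2$. Since $x_t$ is independent of the past, Pinsker's inequality gives

$$\frac1J\sum_jP^j\{k_t\in B_j\mid u_t\in U\}\le\frac1J+\sqrt2\,\zeta\le0.51 .$$

The two algorithms agree until $U$ is saturated. While fewer than $0.01\varepsilon^{-(D+2)}$ queries have been made, at most one percent of the cubes are saturated.

Suppose the second alternative fails for every $\omega$. Averaged over $\omega$, the probability that $u_t$ lies in the core of some $U$ and $k_t\notin B_{\omega_U}$ is then at least $0.99-0.51-0.01-0.4=0.07$. Each such slot loses $\zeta\varepsilon$. □

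Fix an algorithm and a base instance $\mu_0$, with law $P_0$. Let $\ell=\ln T$. Take an integer $1\le n\le T$ and a number $w_0>0$ such that

$$Tw_0^{d+2}\le1,\qquad \delta:=(nTw_0^{d+4})^{-1/2}\le\ell^{-3},\tag{7}$$

and put $w=w_0/\ell^2$. Let $\sigma$ be the slot of the $n$-th query, or $T$ if that is earlier.

Cover $\mathcal X$ with a shifted grid of $w$-cubes. By averaging over shifts, we can fix one for which the expected number of queries outside the cores up to $\sigma$, under $P_0$, is at most $0.01E_0N_\sigma$.

Independently for each cube $Q$, let $\xi_Q$ equal $1$ or $-1$ with probability $\delta/2$ each, and $0$ otherwise. The Bernoulli instance with mean

$$\mu_\xi(x,k)=\mu_0(x,k)+\sum_Q\xi_Q\phi_Q(x)$$

belongs to $\mathcal F_d$. Let $\bar P$ be the joint law of $\xi$ and the run on $\mu_\xi$. The likelihood factorizes over cubes, so the $\xi_Q$ remain independent given $\mathcal H_\sigma$.

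**Lemma 5**: For large $T$, there is an event $\mathcal G\in\mathcal H_\sigma$, of probability at least $1-T^{-2}$ under both $P_0$ and $\bar P$, on which:

(a) no cube has received more than $\lambda=\ell^2\max\{1,Tw^d\}$ queries;

(b) each $\xi_Q$ has posterior probability at least $\delta/4$ of being $1$, and likewise of being $-1$;

(c) the likelihood ratio $d\bar P/dP_0$ on $\mathcal H_\sigma$ lies in $[0.99,1.01]$.

*Proof.* All probability estimates below hold under both laws.

*Counting.* By (7), $w_0^{d+4}\ge T^{-2}$, so there are at most $T^2$ cubes. A cube expects at most $Tw^d$ arrivals. The Chernoff bound gives (a), except with probability $T^22^{-\ell^2}$.

Call a query a *repeat* if its cube was queried before. Up to $\sigma$, each slot has conditional probability at most $nw^d$ of producing a repeat, whatever the algorithm does. Except with probability $2^{-\ell^2}$, the number of repeats is therefore at most

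$$\lambda'=\min\big\{n,\ \ell^2\max\{1,nTw^d\}\big\}.$$

Considering the cases $Tw^d\ge1$ and $Tw^d<1$ separately gives

$$\lambda\lambda'\le\ell^4\max\{1,nTw^d\}.\tag{8}$$

*A product estimate.* Suppose at most $M$ slots are selected, each before its reward is drawn. Suppose adapted variables $y_t$ in these slots satisfy $|y_t|\le y\le\frac12$, with conditional means at most $y^2$ in absolute value, and that $My^2\le1$. Then, except with probability $T^{-5}$, all partial products satisfy

$$\Big|\ln\prod(1+y_t)\Big|\le Cy\sqrt{M\ell}\tag{9}$$

for an absolute constant $C$. This follows from $|\ln(1+y_t)-y_t|\le y^2$ and the maximal Azuma–Hoeffding inequality.

*One cube.* For a query in $Q$, write $\mu_t=\mu_0(x_t,k_t)$ and

$$z_t=\phi_Q(x_t)\frac{r_t-\mu_t}{\mu_t(1-\mu_t)},\qquad |z_t|\le w.$$

The likelihood ratio of this reward given $\xi$ is $1+\xi_Qz_t$. Under $\bar P$ it is $1+\bar\xi_tz_t$, where $\bar\xi_t$ is the posterior mean of $\xi_Q$ before the query. Hence the conditional mean of $z_t$ is zero under $P_0$, and at most $|\bar\xi_t|w^2$ in absolute value under $\bar P$.

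Apply (9) to the products $\Lambda_Q^\pm=\prod(1\pm z_t)$ over the first $\lfloor\lambda\rfloor$ queries of each cube. Except with probability $2T^{-3}$, we always have $|\ln\Lambda_Q^\pm|\le\theta:=Cw\sqrt{\lambda\ell}$. By (7),

$$\theta^2=C^2\ell^3\max\{w^2,Tw^{d+2}\}=O(1/\ell).$$

The posterior probability of $\xi_Q=\pm1$ is

$$\frac{(\delta/2)\Lambda_Q^\pm}{1-\delta+(\delta/2)(\Lambda_Q^++\Lambda_Q^-)} .$$

This proves (b) and shows that $|\bar\xi_t|\le2\delta\theta$.

*All cubes.* The overall likelihood ratio is $\prod(1+\bar\xi_tz_t)$. By symmetry of the prior, $\bar\xi_t=0$ unless the query is a repeat. Apply (9) with $y=2\delta\theta w$ to the first $\lfloor\lambda'\rfloor$ repeats, stopping if $|\bar\xi_t|>2\delta\theta$. By (7) and (8),

$$y^2\lambda'\ell=O\big(\ell^6\max\{\delta^2w^4,\ \delta^2nTw^{d+4}\}\big)=O(\ell^{-2}).$$

The log-likelihood ratio is thus $O(1/\ell)$, which proves (c). The exceptional probabilities sum to less than $T^{-2}$. □

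Call a query *wide* if $b_t-a_t\ge2\zeta w$. Call it *exposed* if it lies in a core and is not wide. The interval of an exposed query misses at least one of the two values $\mu_0(x_t,k_t)\pm\zeta w$.

**Lemma 6**: Suppose $P_0\{N_T\ge n\}\ge0.4$ and $T$ is large. On $\mu_0$, a conditionally valid algorithm has expected query cost $\Omega(n\min\{w^{\beta_1},\delta^{\beta_2}\})$. A simultaneously valid algorithm has expected query cost $\Omega(nw^{\beta_1})$.

*Proof.* First assume conditional validity. Put $\alpha=n\delta/10^4$. Let $\mathcal E$ be the event that at least $n/4$ queries up to $\sigma$ are exposed and $A_\sigma\le\alpha$.

Condition on a history in $\mathcal E\cap\mathcal G$. If cube $Q$ contains $n_Q$ exposed queries, some sign $s_Q$ makes at least half of their claims false. Therefore

$$F_\sigma\ge Y:=\sum_Q\frac{n_Q}2I\{\xi_Q=s_Q\}.$$

By Lemma 5 and posterior independence, $Y$ has mean at least $n\delta/32$ and variance at most $\lambda$ times its mean. From (7), $\lambda\le\ell^2w_0^{-2}$ and $n\delta\ge\delta^{-1}w_0^{-2}$, so $\lambda/(n\delta)\le1/\ell$. By Chebyshev's inequality, $F_\sigma\ge n\delta/64$ with conditional probability $1-o(1)$.

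On the other hand, fix $\xi$. Let $\sigma'$ be the first $t\ge0$ such that $t=\sigma$, or $A_t>\alpha$, or (3) fails for slot $t+1$. This is a stopping time, and

$$E_\xi F_{\sigma'}\le E_\xi A_{\sigma'}\le\alpha+1.$$

On $\mathcal E$ we have $\sigma'=\sigma$ unless (3) fails somewhere. Markov's inequality gives

$$P_\xi\{\mathcal E,\ F_\sigma\ge n\delta/64\}\le\frac14+\frac{64(\alpha+1)}{n\delta}\le0.26 .\tag{10}$$

Averaging over $\xi$ yields $\bar P(\mathcal E\cap\mathcal G)\le0.26+o(1)$. By Lemma 5(c), $P_0(\mathcal E)\le0.27$.

By the choice of grid, more than $n/2$ queries up to $\sigma$ fall outside the cores with $P_0$-probability at most $0.02$. Thus, with probability at least $0.4-0.02-0.27>0.1$, there are $n$ queries, at least half of them lie in cores, and $\mathcal E$ fails. In that case at least $n/4$ of them are wide, or $A_\sigma>\alpha$. Using Jensen's inequality in the second case, their cost is at least

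$$c\min\Big\{\frac n4(2\zeta w)^{\beta_1},\ \eta n(\delta/10^4)^{\beta_2}\Big\}.$$

For simultaneous validity, omit the condition on $A_\sigma$ from $\mathcal E$. Then (10) is immediate, and only the case of wide queries remains. □

**Theorem 2**: For every $1\le m\le d$ and all large $T$, every conditionally valid algorithm satisfies

$$\sup_{\mathcal F_m}R(T)=\Omega\big(T^{1-\rho_m}/(\ln T)^{2\beta_1}\big).$$

For simultaneously valid algorithms, the same holds with $\rho'_m$. For algorithms valid in mean, it holds with

$$\rho''_m=\min\Big\{\rho_m^{\rm free},\ \max\Big\{\rho_m^{\rm dir},\frac{1+2/\kappa}{D+3}\Big\}\Big\}.$$

*Proof.* Let $\rho$ be the exponent in question. If $\rho=\rho_m^{\rm free}$, apply Lemma 4 with $\varepsilon=\Theta(T^{-\rho})$ small enough that $0.01\varepsilon^{-(D+2)}>T$. Its second alternative is then impossible, and the bound follows.

Otherwise put $n_0=\lceil T^{(D+2)\rho}\rceil$. Since $1/(D+3)<\rho<1/(D+2)$ and $D\ge1$, we have $T^{3/4}\le n_0\le T$. Apply Lemma 4 with $\varepsilon=\Theta(T^{-\rho})$ and $0.01\varepsilon^{-(D+2)}\ge n_0$. Either the bound holds already, or some base instance has $P_0\{N_T\ge n_0\}\ge0.4$. Assume the latter.

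*Conditional validity.* Since $\rho<\rho_m^{\rm free}$, we have $\kappa>2(D+2)$, so $\kappa=(d+4)/\beta_1+2/\beta_2$. Take $n=n_0$ and

$$\psi=\min\{T^{-\beta_1/(d+2)},(nT)^{-1/\kappa}\},\qquad w_0=\psi^{1/\beta_1}.\tag{11}$$

Then $\delta\ge\psi^{1/\beta_2}$, with equality if the second term is the minimum. If the first term is the minimum, then $\delta^2=T^{2/(d+2)}/n\le T^{-1/12}$. So (7) holds in both cases.

Lemma 6 now gives cost $\Omega(n_0\psi/\ell^{2\beta_1})$. Finally, $n_0\psi\ge T^{1-\rho}$. For the first term in (11) this follows from $\rho\ge\rho_m^{\rm dir}$, and for the second from $\rho\ge\rho_m^{\rm test}$.

*Simultaneous validity.* Take $n=n_0$, $\psi=T^{-\beta_1/(d+2)}$ and $w_0=\psi^{1/\beta_1}$. As above, (7) holds and $n_0\psi\ge T^{1-\rho}$. Apply the second part of Lemma 6.

*Validity in mean.* Again $\kappa>2(D+2)$. Use (11) with $n=T$, so that $\sigma=T$. As before, (7) holds and $\delta\ge\psi^{1/\beta_2}\ge\psi$. Put $\bar N=E_0N_T\ge0.4n_0$. The definition of $\rho''_m$ gives $\bar N\psi\ge0.4T^{1-\rho}$, so $\delta\bar N\to\infty$.

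Let $X$ be the number of exposed queries. Lemma 5 and validity in mean give

$$\frac\delta5(E_0X-1)\le\bar EF_T\le\bar EA_T+1\le1.01E_0A_T+2 .$$

Either the expected number of wide queries is at least $\bar N/2$, or $E_0X\ge0.49\bar N$. In the second case $E_0A_T\ge\delta\bar N/20$, and Jensen's inequality gives $E_0\sum_tq_t\delta_t^{\beta_2}\ge\bar N(\delta/20)^{\beta_2}$. In both cases the cost is $\Omega(\bar N\psi/\ell^{2\beta_1})$. □

***Remark***: Both $\rho_m$ and $\rho''_m$ equal $\rho_m^{\rm free}$ exactly when (2) holds. By Theorems 1 and 2, condition (2) is therefore necessary and sufficient for the free-query exponent under validity in mean as well. When (2) fails, we do not determine the exact exponent under that reading.

The base instances always use the first $m$ coordinates. The loss thus comes from certifying that the other coordinates are irrelevant, and it persists when the learner has the correct guess of which ones they are.

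## 4 Conclusions

For uniform contexts, we have found the optimal regret exponent in the model of [1] for every number $m\ge1$ of relevant coordinates, every arm dimension and all $\beta_1,\beta_2\ge1$, under both conditional and simultaneous validity. The regret of [1] can be improved whenever some coordinate is irrelevant. Under conditional validity, the improvement reaches the free-query rate exactly when (2) holds.

The exponent $\beta_2$, which does not appear in the worst-case rate, determines how much can be saved by allowing a small fraction of false claims. As $d$ grows with the other parameters fixed, $\rho_m$ tends to $1/(D+3)$. This is the exponent that Lemma 4 gives for a constant price per query, so the benefit of prior information vanishes in the limit.
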